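# OPTIMAL AUTOBIDDING WHEN FIRST-PRICE AUCTIONS SHARE A COMPETING BID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a value maximizer with a return-on-investment (ROI) constraint who sees only wins and losses in $T$ first-price auctions. When every auction draws its own competing bid, regret or ROI violation of order $T^{2/3}$ is unavoidable. We ask what happens when the auctions are held $m\ge2$ at a time against one competing bid. The offline benchmark is unchanged and the bidder meets fewer independent draws, yet learning can become easier. For i.i.d. values and $m=2$, the optimal common rate of regret and violation is $\widetilde\Theta(T^{4/7})$. For every $m$, the rate is $\widetilde\Theta(\sqrt{mT}+T^{4/7}m^{-2/7})$ when the values in a round are i.i.d., $\widetilde\Theta(\sqrt{mT})$ when they are equal, and $\widetilde\Theta(\sqrt{mT}+(T/m)^{2/3})$ when their joint law is arbitrary. The upper bounds need neither continuous distributions nor strict feasibility. With a fixed positive attainable surplus, the same regret rates hold with no expected violation. For $m=2$ and equal or i.i.d. values, we also determine how the rates return to $T^{2/3}$ when the sharing is imperfect.

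## 1 INTRODUCTION

An autobidder in a first-price auction must learn how its winning probability depends on its bid. Anonymous (2027) recently determined the cost of doing so from binary feedback under an ROI constraint: regret and violation have optimal common rate $\widetilde\Theta(T^{2/3})$.

Two features of that work suggest our question. First, a second bid is almost worthless offline, since an optimal policy mixes two bids in at most one auction. Second, the hard instance hides a small displacement of probability mass, which a single bid sees only through noise of constant variance. Two nearby bids placed against the *same* competing bid would see the displacement with little noise, because their outcomes rarely differ.

Such pairs need no new feedback from the platform. They are available whenever simultaneous auctions face a common price, for instance when a rival sets one bid per page and our bidder values each placement separately. How much does a shared competing bid help?

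The answer depends on the values. Auctions with different values call for different bids, and distant bids say little about local mass. The bidder must wait for similar values or pay to move its bids together.

The following heuristic gives the rate for two independent values. They lie within distance $r$ in about $rT$ rounds. Moving a bid by $r$ away from its optimum costs about $r^2$, and $rT$ close pairs give accuracy $(rT)^{-1/2}$. The total loss $Tr^3+\sqrt{T/r}$ is smallest at $r=T^{-1/7}$, where it has order $T^{4/7}$. We prove that this rate is optimal, and that it is attainable without the smoothness used in the heuristic.

Our results are the following.

- **An algorithm for every group size.** One algorithm, with parameters set for each row, attains the rates below for both regret and ROI violation, up to logarithms (Theorem 1). Under a fixed positive surplus it satisfies the constraint in expectation (Theorem 2).

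| Values within a round | $m=2$ | General $m$ |
|---|---|---|
| Equal | $T^{1/2}$ | $\sqrt{mT}$ |
| I.i.d. | $T^{4/7}$ | $\sqrt{mT}+T^{4/7}m^{-2/7}$ |
| Arbitrary joint law | $T^{2/3}$ | $\sqrt{mT}+(T/m)^{2/3}$ |

- **Lower bounds for every entry.** The rates are optimal in both $T$ and $m$ (Theorem 3). For i.i.d. values the best group size is about $T^{1/11}$, with rate $T^{6/11}$. From that size on, binary feedback gives the same rate as observing the competing bid.
- **Imperfect sharing.** For $m=2$, suppose the competing bids are secretly drawn independently with probability $\beta$. For i.i.d. values, the rate stays at $T^{4/7}$ until $\beta=T^{-3/7}$, then follows $\beta^{3/10}T^{7/10}$, and reaches $T^{2/3}$ at $\beta=T^{-1/9}$ (Theorem 4).

## 2 RELATED WORK

**Bidding under an ROI constraint.** Feng et al. (2023) treat truthful auctions using the dual approach of Balseiro et al. (2020). Aggarwal et al. (2025) consider non-truthful auctions with a Lipschitz benchmark. Against the optimal randomized policy, Deng et al. (2025) obtain $\widetilde O(\sqrt T)$ with full feedback and $\widetilde O(T^{3/4})$ with binary feedback. Anonymous (2027) improve the latter to the optimal $\widetilde O(T^{2/3})$. We take from their paper the joint lower-bound criterion, the surplus target, and the principle of feeding an optimistic surplus to the dual update. Without constraints, the $T^{2/3}$ rate goes back to Kleinberg & Leighton (2003) for pricing and to Balseiro et al. (2019) for bidding.

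**Two-point feedback.** Agarwal et al. (2010) showed the benefit of two evaluations in bandit convex optimization. The closest results to ours are those of Dai et al. (2026) and Zuo (2026). They obtain $\widetilde O(\sqrt T)$ pricing regret using menus that reveal one buyer's response to two prices. Dai et al. also show that interval queries estimate a distribution function about as efficiently as samples do. Our Lemma 2 is a local version of that principle, for which we claim no novelty.

In those pricing results, both prices are evaluated under the same payoff function. Our equal-values bound extends the square-root rate to varying values with an ROI constraint. Our main results concern different payoff functions within a round, where close pairs are scarce and costly. To our knowledge, these rates are new even without the constraint.

**Several bids per round.** Galgana & Golrezaei (2023) and Potfer & Perchet (2025) study pay-as-bid auctions. There, different units can face different opposing bids, and the bandit rate remains $T^{2/3}$.

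**Algorithmic tools.** We adapt successive elimination over an adaptive partition of contexts (Perchet & Rigollet, 2013), error certificates attached to actions (Dann et al., 2019), and the linear multiplicative update of Cesa-Bianchi et al. (2007).

## 3 PRELIMINARIES

There are $n$ rounds with $m\ge2$ auctions each, and $T=mn$. In round $t$ the bidder sees values $(v_{t,1},\dots,v_{t,m})\in[0,1]^m$, drawn from an unknown joint law $F$. It then submits bids $b_{t,i}\in[0,1]$ simultaneously. One competing bid $d_t\in[0,1]$ is drawn from an unknown distribution with distribution function $G$. The bidder observes only $x_{t,i}=\mathbf 1\{b_{t,i}\ge d_t\}$ and pays $b_{t,i}x_{t,i}$. All value vectors and competing bids are mutually independent.

Section 8 adds a known parameter $\beta\in[0,1]$. In each round, with probability $\beta$ and unseen by the bidder, the auctions receive independent draws from $G$ instead. The lemmas allow any $\beta$. Theorems 1–3 take $\beta=0$.

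The benchmark is that of Anonymous (2027). Given $G$ and all $T$ values, it chooses randomized bids to maximize $\mathbb E\sum v_{t,i}G(b_{t,i})$ subject to $\mathbb E\sum(v_{t,i}-b_{t,i})G(b_{t,i})\ge0$. Let $\mathrm{OPT}$ be its value, averaged over the values. Sharing has no effect on $\mathrm{OPT}$. For an online algorithm, set
$$\mathrm{Regret}=\mathrm{OPT}-\mathbb E\sum_{t,i}v_{t,i}x_{t,i},\qquad \Delta=\mathbb E\sum_{t,i}(b_{t,i}-v_{t,i})x_{t,i}.$$

Let $\mathcal F_{\rm eq}$ be the class of laws with almost surely equal coordinates, $\mathcal F_{\rm ind}$ the class with i.i.d. coordinates, and $\mathcal F_{\rm all}$ the class of all laws. Their rates are
$$R_{\rm eq}=\sqrt{mT},\qquad R_{\rm ind}=\max\{\sqrt{mT},\,T^{4/7}m^{-2/7}\},\qquad R_{\rm all}=\max\{\sqrt{mT},\,(T/m)^{2/3}\}.$$
We write $R$ for the rate of the class under discussion and put $L=\lceil\log_2T\rceil+2$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

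Let $v$ be a uniformly chosen coordinate of a draw from $F$. Define the Lagrangian, its expected supremum, and the attainable surplus by
$$\ell(v,b,\lambda)=((1+\lambda)v-\lambda b)G(b),\qquad H(\lambda)=\mathbb E\sup_b\ell(v,b,\lambda),\qquad \sigma=\mathbb E\sup_b(v-b)G(b).$$
Weak duality and the inequality $vG(b)\ge0$ give, for all $\lambda\ge0$,
$$H(\lambda)\ge \mathrm{OPT}/T,\qquad H(\lambda)\ge\lambda\sigma. \tag{1}$$

## 4 STRUCTURE OF NEAR-OPTIMAL BIDS

Write $q(b)=G(b)$, $p(b)=bG(b)$ and $y=q+p$. All three are nondecreasing, and $0\le y\le2$. Let $\mathcal B=\{0,1/T,\dots,1\}$. For $\theta\in\mathbb R$ define
$$u(\theta,b)=\theta q(b)-(1-\theta)p(b),\qquad \mathrm{gap}(\theta,b)=\max_{b'\in\mathcal B}u(\theta,b')-u(\theta,b).$$
Gaps are at most one when $\theta\in[0,1]$. For $\lambda>0$, the *type* of an auction with value $v$ is
$$\theta(v,\lambda)=\frac{(1+\lambda)v}{(1+\lambda)v+\lambda}\in[0,1).$$
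At this type, $\ell(v,b,\lambda)=((1+\lambda)v+\lambda)\,u(\theta,b)$.

A bid with $\theta<(1-\theta)b$ is no better than bidding zero. Rounding any other bid up to $\mathcal B$ lowers $u$ by at most $1/T$. Hence
$$\sup_{b'}\ell(v,b',\lambda)-\ell(v,b,\lambda)\le2(1+\lambda)\big(\mathrm{gap}(\theta(v,\lambda),b)+1/T\big). \tag{2}$$

The *spread* of a nonempty set $A\subseteq\mathcal B$ is $\mathrm{sp}(A)=y(\max A)-y(\min A)$. It will determine how many paired bids are needed to compare the elements of $A$. Let $y^*(\theta)$ be the value of $y$ at the largest maximizer of $u(\theta,\cdot)$ in $\mathcal B$. For a dyadic interval $C=[s,s+a)\subseteq[0,1)$, put
$$D(C)=y^*(s+2a)-y^*(s-a).$$

**Lemma 1.** *(i) We have $0\le D(C)\le2$, and the sum of $D(C)$ over dyadic intervals of any one length is at most $6$.*

*(ii) Suppose that each $b\in A$ has gap at most $2\delta$ at some type in $C$, and that $|C|\,\mathrm{sp}(A)\ge8\delta$. Then $\mathrm{sp}(A)\le2D(C)$.*

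*Proof sketch.* Each $u(\cdot,b)$ is a line of slope $y(b)$. A line that comes close to the upper envelope over $C$ cannot have a slope far outside the envelope's slopes near $C$. See Appendix A.

This lemma replaces smoothness of $G$. One interval of types may have widely spread near-optimal bids, but the spreads of different intervals have a bounded sum.

## 5 AN ALGORITHM BASED ON PAIRED BIDS

### 5.1 THE PAIR ALGORITHM

**Estimating increments.** Call estimates $\hat q,\hat p$ *$\delta$-accurate on $A$* if
$$\big|\hat f(b)-\hat f(b')-f(b)+f(b')\big|\le\delta\qquad\text{for all } b,b'\in A,\ f\in\{q,p\}.$$
They define $\hat y$, $\hat u$ and $\widehat{\mathrm{sp}}$ by substitution.

The procedure $\mathrm{Estimate}(A,\omega,\delta)$ receives $A=\{a_0<\dots<a_k\}$ and a bound $\omega$ on its spread. It uses a binary tree of index intervals with root $[0,k]$. A node $[i,i']$ is a leaf if $i'-i\le1$. Otherwise it has two children, which share the endpoint $\lfloor(i+i')/2\rfloor$. For $I=[i,i']$, write $f(I)=f(a_{i'})-f(a_i)$.

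A *probe* of $I$ places the bids $a_i$ and $a_{i'}$ in two auctions of one round. The differences of the allocations and of the payments are unbiased for $q(I)$ and $p(I)$. Let $\xi=\delta/(4L)$. To *measure $I$ with bound $\omega'$* is to average $\lceil8L(\omega'+\beta+\xi)/\xi^2\rceil$ probes from distinct rounds. The procedure takes one measurement at a time:

1. Measure the root with bound $\omega$.
2. Whenever a measured non-leaf has $\hat y(I)>\delta/4$, measure both children with bound $2\hat y(I)$.
3. Return $\hat f(a_i)$ as the sum of $\hat f(I)$ over the maximal measured nodes contained in $[0,i]$.

**Cells.** The parameters are an accuracy $\varepsilon\in[1/T,1]$ and a nonincreasing sequence $\tau_j\ge\delta_j:=2^{-j}$, for $0\le j\le J:=\lceil\log_2(1/\varepsilon)\rceil$.

The algorithm partitions the types into dyadic *cells*. Each cell has a level $j$, an active set $A$, and estimates on $A$. Initially there is one cell $[0,1)$, with $j=0$, $A=\mathcal B$ and zero estimates. A cell of level $j<J$ runs
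$$\mathrm{Estimate}\big(A,\ [\widehat{\mathrm{sp}}(A)+2\delta_j]_+,\ \delta_{j+1}\big).$$

When this call returns in a cell $C$, the cell is *refined* using the new estimates. For dyadic $C'\subseteq C$, let
$$A(C')=\Big\{b\in A:\ \hat u(\theta,b)\ge\max_{b'\in A}\hat u(\theta,b')-\delta_{j+1}\ \text{ for some }\theta\in C'\Big\}. \tag{3}$$
Starting from $C$, recursively bisect each interval $C'$ with $|C'|\,\widehat{\mathrm{sp}}(A(C'))>10\tau_{j+1}$. Each final interval $C'$ becomes a cell of level $j+1$, with active set $A(C')$ and the new estimates.

**Algorithm 1: PAIR**

**Require:** $\varepsilon$, $(\tau_j)$, and a surplus target $\rho\in[0,1]$. Set $\lambda_1=1$ and $\eta=1/(8\sqrt n)$.

In each round $t$:

1. Assign auction $i$ to the cell containing $\theta_{t,i}=\theta(v_{t,i},\lambda_t)$.
2. In each cell of level $j<J$ that holds at least two auctions, use two of them for the cell's next probe. Give both the *certificate* $e_{t,i}=\min\{1,14\tau_j\}$.
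3. In every other auction, bid a maximizer of $\hat u(\theta_{t,i},\cdot)$ in its cell's active set. Set $e_{t,i}=\delta_j$, where $j$ is the cell's level.
4. Observe the outcomes, and refine each cell whose call has returned.
5. Update the multiplier by
$$s_t=\frac1m\sum_i(v_{t,i}-b_{t,i})x_{t,i},\quad z_t=\frac2m\sum_i\Big(e_{t,i}+\frac1T\Big),\quad \lambda_{t+1}=\lambda_t\big(1-\eta(s_t+z_t-\rho)\big). \tag{4}$$

The thresholds $\tau_j$ control the main tradeoff. Large thresholds keep cells wide, so probes are frequent but costly. Small thresholds make probes cheap but rare.

### 5.2 REGRET AND ROI GUARANTEES

**Theorem 1.** *Run PAIR with $\rho=0$, $\varepsilon=R/T$, and*
$$\tau_j=\begin{cases}\delta_j&\text{for }\mathcal F_{\rm eq},\\ \max\{\delta_j,(\delta_j/m)^{2/3}\}&\text{for }\mathcal F_{\rm ind},\\ \max\{\delta_j,n^{2/3}\delta_j^2\}&\text{for }\mathcal F_{\rm all}.\end{cases} \tag{5}$$
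*For every $G$ and every $F$ in the corresponding class, $\max\{\mathrm{Regret},\Delta\}\le O(L^6R)$.*

The proof uses four lemmas, proved in Appendix B. Call a measurement *bad* if its bound satisfies $\omega'\ge y(I)$ but one of its two averages errs by more than $\xi$. Let $\mathcal E_t$ be the event that no bad measurement is completed before round $t$. Put $\Gamma=1+\beta/\varepsilon$.

**Lemma 2.** *We have $\Pr(\mathcal E_n)\ge1-T^{-3}$. Consider a call to Estimate with $\omega\ge\mathrm{sp}(A)$. As long as none of its completed measurements is bad, it requests $O(L^4(1+\beta/\delta)(\omega+\delta)/\delta^2)$ probes in total, and any output is $\delta$-accurate.*

*Proof sketch.* A probe of $I$ has variance at most $y(I)+\beta$. The increments $y(I)$ at one depth sum to at most $\mathrm{sp}(A)$.

**Lemma 3.** *On $\mathcal E_t$, the following hold for rounds $1,\dots,t$.*

*(i) Every bid has gap at most its certificate.*

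*(ii) At most $M_j=1+5/\sqrt{\tau_j}$ cells of level $j$ appear. If $\tau_j\ge1/2$, the only possible one is $[0,1)$.*

*(iii) For $j<J$, the cells of level $j$ together make at most $N_j=O(L^5\Gamma/\delta_j^2)$ probes.*

*Proof sketch.* Only intervals with large $|C|D(C)$ are bisected. Lemma 1 then bounds both the number of cells and their total spread. Up to a logarithm, all cells together need no more probes than one cell of full spread.

Let $W=\mathbb E\sum_t\mathbf 1\{\mathcal E_t\}\sum_ie_{t,i}$ be the expected total of the certificates.

**Lemma 4.** *With the thresholds (5), $W=O(\varepsilon T+L^5\Gamma m/\varepsilon+B)$, where*
$$B_{\rm eq}=0,\qquad B_{\rm ind}=L^5\Gamma\varepsilon^{-4/3}m^{-2/3},\qquad B_{\rm all}=L^6\Gamma n^{2/3}.$$

*Proof sketch.* The main task is to count auctions that are alone in their cells. For i.i.d. values, a cell that receives exactly one auction with probability $\pi$ receives at least two with probability at least $\pi^2/4$.

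**Lemma 5.** *Suppose $\rho=\alpha\sigma$ for some $\alpha\in[0,1]$. Then*
$$\mathrm{Regret}\le2W+8\sqrt{mT}+3+\alpha T,\qquad \Delta\le2W+9L\sqrt{mT}+3-\rho T.$$

*Proof sketch.* Adding $z_t$ to the realized surplus absorbs the part of the error in (2) that is multiplied by $\lambda_t$. As a result, we need neither a cap on the multiplier nor estimates of the absolute levels of $G$.

*Proof of Theorem 1.* Here $\Gamma=1$. Since $\varepsilon\ge n^{-1/2}$, we have $m/\varepsilon\le\varepsilon T=R$. For $\mathcal F_{\rm ind}$, the bound $\varepsilon\ge T^{-3/7}m^{-2/7}$ gives $\varepsilon^{-4/3}m^{-2/3}\le R$. For $\mathcal F_{\rm all}$, we have $n^{2/3}\le R$. Thus $W=O(L^6R)$ by Lemma 4. Apply Lemma 5 with $\alpha=0$. □

## 6 ROI FEASIBILITY IN EXPECTATION

As in Anonymous (2027), a small surplus target removes the violation.

**Theorem 2.** *There is an absolute constant $c_1$ with the following property. Use the parameters of Theorem 1, except that $\rho=\min\{1,c_1L^6R/T\}$. On every instance in the class with $\sigma\ge c_1L^6R/T$,*
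$$\Delta\le0,\qquad \mathrm{Regret}\le O(L^6R/\sigma).$$

*Proof.* The bound $W=O(L^6R)$ does not depend on $\rho$. Choose $c_1$ so that $2W+9L\sqrt{mT}+3\le c_1L^6R$, and apply Lemma 5 with $\alpha=\rho/\sigma$. □

The algorithm does not need to know $\sigma$.

## 7 LOWER BOUNDS

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $m\ge2$, $n\ge1$, one of the three classes, and any randomized algorithm. Some instance with $F$ in the class and $\sigma\ge1/64$ satisfies*
$$\mathrm{Regret}+[\Delta]_+\ge cR.$$
*This holds even if $F$ is known. The bound $c\sqrt{mT}$ holds even if $d_t$ is revealed after each round.*

*Proof sketch.* The term $\sqrt{mT}$ comes from having only $n$ draws from $G$. For the other terms, start from uniform $G$. At $\lambda=1$, a bid $b$ then has Lagrangian loss exactly $(v-b)^2$. Hide bumps of width and height about $\zeta$ in windows of length $\sqrt\zeta$. Locating them takes about $\zeta^{-2}$ close pairs of bids.

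With i.i.d. values, $O(mTr)$ pairs of values fall within distance $r$. A learner with loss $O(\zeta T)$ can create only $O(\zeta T/r^2)$ further close pairs. At $r=(\zeta/m)^{1/3}$, the total is too small unless $\zeta\gtrsim T^{-3/7}m^{-2/7}$. Evenly spaced values give the bound for $\mathcal F_{\rm all}$. Appendix C contains the proof.

Since $\sigma\ge1/64$ on the hard instances, the dependence on $T$ and $m$ in Theorem 2 is also optimal up to logarithms.

**Remark 1.** The same rates hold for an unconstrained bidder who maximizes $\sum(v-b)G(b)$. For the upper bound, omit the dual update and use types $v/(1+v)$. The regret is then at most $2W+3$. For the lower bound, double the values in Appendix C. Utility becomes $\ell(v,b,1)$, and by (1) the regret is at least the quantity $\mathcal L$ bounded there.

## 8 IMPERFECT SHARING

**Theorem 4.** *Let $m=2$ and $\beta\in[0,1]$. Up to logarithmic factors in $T$, the minimax value of $\max\{\mathrm{Regret},\Delta\}$ is*
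$$\max\{T^{1/2},\ \beta^{1/3}T^{2/3}\}\quad\text{on }\mathcal F_{\rm eq},$$
$$\min\big\{T^{2/3},\ \max\{T^{4/7},\ \beta^{3/10}T^{7/10}\}\big\}\quad\text{on }\mathcal F_{\rm ind}.$$

*Proof sketch.* Independent draws add a variance of order $\beta$ to every probe. This gives the factor $\Gamma$ in Lemma 4, and it reduces the information in a close pair by the same factor. See Appendix D.

## 9 CONCLUSION AND SCOPE

Sharing a competing bid leaves the offline problem unchanged but alters the learning rate. The new rate is set by how often values nearly coincide and by the cost of moving bids together.

Three limits remain. PAIR is tuned to the value class and to $\beta$. It sees all the values of a round before bidding. Finally, Theorem 4 shows that a constant rate of hidden mismatches restores $T^{2/3}$, so the gain requires nearly exact sharing. We have not optimized the logarithmic factors.

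# APPENDIX

## A OMITTED PROOFS OF SECTION 4

*Proof of Lemma 1.* Since $u(\theta,b)=\theta y(b)-p(b)$,
$$u(\theta',b)-u(\theta',b')=u(\theta,b)-u(\theta,b')+(\theta'-\theta)(y(b)-y(b')). \tag{6}$$
Taking $b$ and $b'$ to be maximizers at $\theta<\theta'$ shows that $y^*$ is nondecreasing. Its range lies in $[0,2]$. Among intervals of one length, the sum of $D$ over every third interval telescopes and is at most $2$. This proves (i).

For (ii), let $b\in A$ have gap at most $2\delta$ at $\theta\in C=[s,s+a)$. Apply (6) with $\theta'=s+2a$ and its largest maximizer $b'$. The left side is nonpositive and $\theta'-\theta\ge a$, so $y(b)\le y^*(s+2a)+2\delta/a$. Taking $\theta'=s-a$ similarly gives $y(b)\ge y^*(s-a)-2\delta/a$. Hence
$$\mathrm{sp}(A)\le D(C)+4\delta/a\le D(C)+\mathrm{sp}(A)/2.\qquad\square$$

## B OMITTED PROOFS OF SECTION 5

### B.1 Proof of Lemma 2

*Probability.* When the competing bid is shared, the two differences in a probe lie in $[0,1]$ and have means $q(I)$ and $p(I)$. Otherwise they lie in $[-1,1]$ and have the same means. Their second moments are therefore at most $y(I)+\beta$.

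Whether a round is used for a probe is decided before its competing bids are drawn. Conditional on the history at the start of a measurement, its samples are thus i.i.d. If the horizon ends first, complete them with fresh draws. When $\omega'\ge y(I)$, Bernstein's inequality shows that an average of $N$ samples errs by more than $\xi$ with probability at most
$$2\exp\Big(-\frac{N\xi^2}{2(\omega'+\beta)+4\xi/3}\Big)\le2e^{-4L}.$$
At most $T$ measurements ever receive a probe. A union bound gives $\Pr(\mathcal E_n^c)\le4Te^{-4L}\le T^{-3}$. Independence between different cells is not needed.

*Number of probes.* The root's bound is valid. Suppose that a node $I$ with a valid bound is expanded. Then $\hat y(I)>\delta/4\ge3\xi$ and $|\hat y(I)-y(I)|\le2\xi$, so
$$y(I)\le2\hat y(I)\le6y(I),\qquad y(I)\ge\delta/12.$$
The children's bounds are therefore valid, and the children need $O(L^3(1+\beta/\delta)y(I)/\delta^2)$ probes. The increments at one depth sum to at most $\mathrm{sp}(A)\le\omega$, and the tree has depth at most $L-2$. Adding the root's cost gives the claim.

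*Accuracy.* Fix $i$. There are at most $L-2$ maximal measured nodes in $[0,i]$, and they tile an initial segment. Any remainder lies inside one measured non-leaf that was not expanded. Such a node has $y(I)\le\delta/4+2\xi$. Hence
$$\big|\hat f(a_i)-(f(a_i)-f(a_0))\big|\le(L-2)\xi+\delta/4+2\xi=\delta/2.$$
Subtracting two such estimates proves $\delta$-accuracy. □

### B.2 Proof of Lemma 3

*Step 1: certificates.* We show by induction that every cell $C$ of level $j$ has three properties:

- its estimates are $\delta_j$-accurate on its active set;
- its active set contains all maximizers in $\mathcal B$ for every $\theta\in C$;
- every active bid has gap at most $14\tau_j$ throughout $C$.

These hold at level zero. Suppose they hold at level $j-1$. The bound passed to Estimate then lies between $\mathrm{sp}(A)$ and $\mathrm{sp}(A)+4\delta_{j-1}$, so Lemma 2 makes the new estimates $\delta_j$-accurate. Differences of $\hat u(\theta,\cdot)$ err by at most $\delta_j$, and spreads err by at most $2\delta_j$.

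It follows that (3) retains every maximizer for each $\theta\in C'$. It also follows that each $b\in A(C')$ has gap at most $2\delta_j$ at some type in $C'$.

Now let $C'$ be a final interval, and take $\theta\in C'$ and $b\in A(C')$. Compare $b$ with a maximizer at $\theta$, which also lies in $A(C')$. By (6),
$$\mathrm{gap}(\theta,b)\le2\delta_j+|C'|\,\mathrm{sp}(A(C'))\le2\delta_j+10\tau_j+2\delta_j\le14\tau_j.$$
This completes the induction. By the first two properties, a maximizer of $\hat u$ has gap at most $\delta_j$. This proves (i).

*Step 2: number of cells.* Suppose that $C'$ is bisected while cells of some level $i\le j$ are being created. Then $|C'|\,\mathrm{sp}(A(C'))>10\tau_i-2\delta_i\ge8\tau_i\ge8\delta_i$. Lemma 1(ii) gives
$$\mathrm{sp}(A(C'))\le2D(C'),\qquad |C'|D(C')>4\tau_j. \tag{7}$$
By Lemma 1(i), at most $\min\{1/a,\,3a/(2\tau_j)\}$ such intervals have length $a$. Sum the first bound over dyadic $a\ge\sqrt{\tau_j}$ and the second over the remaining lengths. This gives at most $5/\sqrt{\tau_j}$ bisections.

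Cells of level $j$ are disjoint and are produced by these bisections, so there are at most $M_j$ of them. Since $|C'|D(C')\le2$, no such bisection occurs if $\tau_j\ge1/2$. This proves (ii).

*Step 3: number of probes.* A cell of level $j$ other than $[0,1)$ has a dyadic parent $C'$ that satisfied (7) when it was bisected. The cell's active set is contained in that set $A(C')$, so its spread is at most $2D(C')$.

Each parent has two children. Parents have length greater than $2\tau_j\ge2\delta_j$, which allows at most $j$ lengths. By Lemma 1(i), the spreads at level $j$ sum to at most $2+24j=O(L)$. Also $M_j\delta_j\le6$. Summing the bound of Lemma 2 over these cells proves (iii). □

### B.3 Proof of Lemma 4

Let $V_j$ be the expected number of pairs $(t,C)$ such that $\mathcal E_t$ holds and $C$ is a cell of level $j$ holding exactly one auction in round $t$. A cell of level $j<J$ that holds several auctions makes a probe. Its certificates in that round total at most $28\tau_j+m\delta_j$. Since $\delta_J\le\varepsilon$,
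$$W\le\varepsilon T+\sum_{j<J}\big[(28\tau_j+m\delta_j)N_j+\delta_jV_j\big]. \tag{8}$$
In all three cases, $\sum_jm\delta_jN_j=O(L^5\Gamma m/\varepsilon)$. This also covers the terms $\tau_jN_j$ with $\tau_j=\delta_j$.

*Equal values.* All auctions of a round have the same type, so $V_j=0$.

*Independent values.* Condition on the history before round $t$, which fixes $\lambda_t$ and the cells. The types are then i.i.d. Suppose each falls in a given cell with probability $h$. The probabilities $\pi_1$ of exactly one auction and $\pi_2$ of at least two satisfy
$$\pi_1=mh(1-h)^{m-1},\qquad \pi_2\ge\binom m2h^2(1-h)^{m-2}\ge\frac{\pi_1^2}{4}.$$
At most $nM_j$ pairs $(t,C)$ have $\mathcal E_t$ holding and $C$ of level $j$. The expected sum of $\pi_2$ over these pairs is the expected number of their probes, which is at most $N_j$. Cauchy–Schwarz gives $V_j\le2\sqrt{nM_jN_j}$.

Since $M_j\le6(m/\delta_j)^{1/3}$, geometric summation yields
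$$\sum_{j<J}(\delta_j/m)^{2/3}N_j=O(B_{\rm ind}),$$
$$\sum_{j<J}\delta_jV_j=O\big(\sqrt{L^5\Gamma n}\,(m/\varepsilon)^{1/6}\big)=O\big(\sqrt{\varepsilon T\cdot B_{\rm ind}}\big).$$
The last quantity is $O(\varepsilon T+B_{\rm ind})$.

*Arbitrary values.* If $\tau_j\ge1/2$, a cell of level $j$ holds all $m$ auctions, so $V_j=0$. Otherwise,
$$\delta_jV_j\le\delta_jnM_j\le6n\delta_j/\sqrt{\tau_j}\le6n^{2/3}.$$
Also $n^{2/3}\delta_j^2N_j=O(L^5\Gamma n^{2/3})$. Sum over the $J\le L$ levels in (8). □

### B.4 Proof of Lemma 5

Write $f_t=\frac1m\sum_iv_{t,i}x_{t,i}$, $g_t=s_t+z_t-\rho$ and $\mathbf 1_t=\mathbf 1\{\mathcal E_t\}$. We have $0\le z_t\le3$ and $|g_t|\le4$. Thus $|\eta g_t|\le1/2$, and every $\lambda_t$ is positive and bounded.

Let $\mathbb E_t$ condition on the history before round $t$, which determines $\mathbf 1_t$ and $\lambda_t$. On $\mathcal E_t$, Lemma 3(i) and (2) give
$$\mathbb E_t[f_t+\lambda_ts_t]\ge H(\lambda_t)-(1+\lambda_t)\mathbb E_t[z_t].$$
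Rearranging, and using (1) with $\rho=\alpha\sigma$,
$$\mathbb E_t[f_t+z_t+\lambda_tg_t]\ge H(\lambda_t)-\rho\lambda_t\ge(1-\alpha)\mathrm{OPT}/T. \tag{9}$$

The events $\mathcal E_t$ decrease. Let $\nu=\sum_t\mathbf 1_t$ and $\Lambda=\lambda_{\nu+1}$. Telescoping (4) gives $\Lambda=1-\eta\sum_t\mathbf 1_t\lambda_tg_t$. By (9),
$$0\le\mathbb E\Lambda\le1+\eta\,\mathbb E\sum_t\mathbf 1_t\big(f_t+z_t-(1-\alpha)\mathrm{OPT}/T\big). \tag{10}$$
We also have
$$m\,\mathbb E\sum_t\mathbf 1_tz_t\le2W+2,\qquad m\,\mathbb E[n-\nu]\le T^{-2},\qquad m/\eta=8\sqrt{mT}.$$
Multiplying (10) by $m/\eta$ shows that the expected reward is at least $(1-\alpha)\mathrm{OPT}-2W-8\sqrt{mT}-3$. Since $\mathrm{OPT}\le T$, the regret bound follows.

For the violation, (10) gives $\mathbb E\Lambda\le1+4\eta n$, so $\mathbb E\log\Lambda\le L$ by Jensen's inequality. Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$,
$$-\sum_t\mathbf 1_tg_t\le\frac{\log\Lambda}{\eta}+16\eta n.$$
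Take expectations, multiply by $m$, and substitute the definition of $g_t$. Use $-s_t\le1$ in the rounds after $\nu$. This gives
$$\Delta\le2W+2+(8L+2)\sqrt{mT}-\rho T+(1+\rho)m\,\mathbb E[n-\nu],$$
which implies the claim. □

## C OMITTED PROOFS OF SECTION 7

*Proof of Theorem 3.* It suffices to bound from below
$$\mathcal L:=\mathrm{Regret}+\Delta=\mathrm{OPT}-\mathbb E\sum_{t,i}(2v_{t,i}-b_{t,i})G(b_{t,i}).$$

*Step 1: the term $\sqrt{mT}$.* Let every value be $1/2$. This law belongs to all three classes. Put $\gamma=1/(8\sqrt n)$. Let $G_\pm$ place masses $\frac14,\ \frac14\pm\gamma,\ \frac12\mp\gamma$ at $0,\frac12,\frac34$. Bidding zero shows that $\sigma\ge1/8$.

Under $G_+$, bidding $1/2$ is feasible and earns $1/4+\gamma/2$ per auction. Under $G_-$, bidding $0$ with probability $2/3$ and $3/4$ otherwise is feasible and earns $1/4$.

The function $(1-b)G_\pm(b)$ is at most $1/4\pm\gamma/2$ on $[1/2,3/4)$ and at most $1/4$ elsewhere. If $Y$ counts the bids in that interval, then
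$$\mathcal L_++\mathcal L_-\ge\tfrac\gamma2\,(T-\mathbb E_+Y+\mathbb E_-Y).$$
Bounding relative entropy by the $\chi^2$-divergence gives $\mathrm{KL}(G_+\|G_-)\le40\gamma^2$. Even if two independent draws from $G$ were revealed per round, Pinsker's inequality would bound the total variation distance by $\sqrt{5/8}<4/5$. Thus
$$\mathcal L_++\mathcal L_-\ge\gamma T/10=\sqrt{mT}/80.$$
This settles $\mathcal F_{\rm eq}$ and the claim about revealed bids.

*Step 2: a prior for the other terms.* For $\mathcal F_{\rm ind}$, let the values be i.i.d. uniform on $[1/4,1/2]$. For $\mathcal F_{\rm all}$, let $v_{t,i}=\frac14+\frac{i-1+U_t}{4m}$, where $U_t$ is uniform on $[0,1]$. In both cases, a uniformly chosen coordinate $v$ has density $4$ on $[1/4,1/2]$. Steps 3–5 use no other property of $F$.

Let $k$ be a large integer, $w=1/(4k)$ and $\zeta=w^2$. Assume for now that $\zeta\ge n^{-1/2}$. Divide $[1/4,1/2)$ into $k$ *windows* of length $w$. Divide the middle half of each window into $2k$ *slots* of length $\zeta$. For a slot $S$ with midpoint $z_S$, let
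$$\phi_S(b)=\tfrac12\big[\zeta/2-|b-z_S|\big]_+.$$
Independently for each window, activate no slot with probability $1/2$, and otherwise activate one uniformly chosen slot. Set
$$G(b)=b+\sum_{S\text{ active}}\phi_S(b).$$
This is a distribution function with density between $1/2$ and $3/2$. From now on, $\mathbb E$ also averages over this prior.

*Step 3: the benchmark.* Consider bidding $z_S$ when $|v-z_S|\le w/4$ for an active slot $S$, and bidding $v$ otherwise. Bidding $v$ earns at least $v^2$. Relative to $\mathbb Ev^2$, each active slot raises the mean reward by at least
$$4\int_{-w/4}^{w/4}(z_S+x)(\zeta/4-x)\,dx=2w\Big(\frac{z_S\zeta}4-\frac\zeta{48}\Big)\ge\frac{w\zeta}{12}.$$
On average $k/2$ slots are active, so the mean gain is at least $\zeta/96$ per auction.

The benchmark must be feasible for each realization of the values. Let $X=\sum(v-b)G(b)$ be the total surplus of these bids. Given $G$, it is a sum of $n$ independent terms, each of absolute value at most $mw/4$ and of mean zero by symmetry. Hence $\mathbb E|X|\le mw\sqrt n/4$.

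Bidding $v/2$ earns surplus at least $1/64$ in every auction. In particular, $\sigma\ge1/64$. Switching to this rule with probability $\min\{1,64|X|/T\}$ restores feasibility. The expected reward lost is at most $64\,\mathbb E|X|\le16wT/\sqrt n\le16w\zeta T$. For $k$ above an absolute constant,
$$\mathbb E\,\mathrm{OPT}\ge T\,\mathbb Ev^2+\zeta T/100. \tag{11}$$

*Step 4: the learner's payoff.* Since $2v-b\le1$,
$$(2v-b)G(b)\le v^2-(v-b)^2+\tfrac\zeta4\mathbf 1\{b\text{ lies in an active slot}\}.$$
When $|v-b|>w$, the last term is at most $(v-b)^2/4$. Let $Z_S$ count the auctions with $b\in S$ and $|v-b|\le w$. Put
$$Q=\mathbb E\sum_{t,i}(v_{t,i}-b_{t,i})^2,\qquad Z=\mathbb E\sum_{S\text{ active}}Z_S.$$
With (11), we obtain
$$\mathbb E\mathcal L\ge\frac{\zeta T}{100}+\frac34Q-\frac\zeta4Z. \tag{12}$$
Since $Z\le T$, the case $Q\ge\zeta T$ already gives $\mathbb E\mathcal L\ge\zeta T/100$. Assume from now on that $Q<\zeta T$.

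*Step 5: change of measure.* Consider the joint law of the algorithm's random seed, the transcript, and the states of all windows other than that of $S$. Call it $P_S$ when $S$ is active, and $P_S^0$ when the window of $S$ has no active slot. The latter event has probability $1/2$, so $\mathbb E_S^0\le2\mathbb E$ on nonnegative variables.

Let $K_S=\mathrm{KL}(P^0_S\|P_S)$. Its average over the $2k^2$ slots is $\bar K=8\zeta\sum_SK_S$.

Let $\bar Z_S$ be the sum over rounds of the conditional expected increment of $Z_S$, given the seed and the earlier transcript. It is the same function of these data under both laws, and it has the same mean as $Z_S$. Fresh values are independent of the past, so $\bar Z_S\le4(2w+\zeta)T\le3T/k$. Pinsker's inequality gives
$$\mathbb E_SZ_S\le2\,\mathbb EZ_S+(3T/k)\sqrt{K_S}.$$
Each slot is active with probability $1/(4k)$, and $\sum_SZ_S\le T$. By Jensen's inequality,
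$$Z\le\frac T{2k}+\frac32T\sqrt{\bar K}.$$
Together with (12), this shows that for large $k$,
$$\bar K\le150^{-2}\quad\Longrightarrow\quad\mathbb E\mathcal L\ge\zeta T/200. \tag{13}$$

*Step 6: information in one round.* The bids cut $[0,1]$ into intervals, and the feedback identifies the interval containing $d_t$. An interval $(b,b']$ of length $g>0$ has probability at least $g/2$. Its contribution to the $\chi^2$-divergence for slot $S$ is therefore at most $2(\phi_S(b')-\phi_S(b))^2/g$, whatever the other windows contain.

This expression is nonzero for at most two slots, and $|\phi_S(b')-\phi_S(b)|\le\min\{g,\zeta\}/2$. Its sum over $S$ is at most $\zeta^2/\max\{g,\zeta\}$. The two outer intervals contribute only when their lengths are at least $1/4$ and $1/2$ respectively, for a total of at most $6\zeta^2$. The chain rule for relative entropy and the bound $\mathbb E_S^0\le2\mathbb E$ yield
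$$\bar K\le16\zeta\;\mathbb E\sum_t\Big(6\zeta^2+\sum_{\text{adjacent bids }b,b'}\frac{\zeta^2}{\max\{|b-b'|,\zeta\}}\Big). \tag{14}$$

Fix $r\in(0,1]$. Let $\Pi(r)$ be the expected total number of pairs of auctions in a common round whose values differ by less than $3r$. Each adjacent pair of bids falls into one of three cases.

1. Its values differ by less than $3r$. There are at most $\Pi(r)$ such pairs in expectation.
2. One of its bids is more than $r$ from its value. Each bid belongs to at most two adjacent pairs, so there are at most $2Q/r^2$ such pairs in expectation.
3. Neither holds. Then its bids differ by at least $r$.

A pair contributes at most $\zeta$ in the first two cases, and at most $\zeta^2/r$ in the third. Since $Q<\zeta T$,
$$\bar K=O\big(\zeta^2\Pi(r)+\zeta^3T/r^2\big). \tag{15}$$

*Step 7: parameters.* For i.i.d. values, $\Pi(r)\le12mTr$. Taking $r=(\zeta/m)^{1/3}$ gives $\bar K=O(\zeta^{7/3}m^{2/3}T)$. In this case, put $\zeta^*=T^{-3/7}m^{-2/7}$.

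For evenly spaced values, $r=1/(12m)$ gives $\Pi(r)=0$ and $\bar K=O(\zeta^3m^2T)$. In this case, put $\zeta^*=(m^2T)^{-1/3}$.

Choose $k=\lceil k_0/\sqrt{\zeta^*}\rceil$ for a large absolute constant $k_0$. Then
$$\frac{\zeta^*}{64k_0^2}\le\zeta\le\frac{\zeta^*}{16k_0^2}.$$
If $\zeta\ge n^{-1/2}$, then (13) applies, and some instance in the prior has $\mathcal L=\Omega(\zeta^*T)$. Otherwise $\zeta^*T=O(\sqrt{mT})$, and Step 1 gives the same bound. Since $R=\max\{\sqrt{mT},\zeta^*T\}$, the theorem follows. □

## D OMITTED PROOFS OF SECTION 8

*Proof of Theorem 4. Step 1: upper bounds.* Use Lemmas 4 and 5 with $m=2$ and $\rho=0$.

For $\mathcal F_{\rm eq}$, take $\varepsilon=\max\{T^{-1/2},(\beta/T)^{1/3}\}$, so that $\Gamma/\varepsilon\le2\varepsilon T$. For $\mathcal F_{\rm ind}$, take $\varepsilon=\max\{T^{-3/7},(\beta/T)^{3/10}\}$, so that $\Gamma/\varepsilon\le\Gamma\varepsilon^{-4/3}\le2\varepsilon T$. In both cases, regret and violation are at most $O(L^5\varepsilon T)$.

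It remains to obtain $\widetilde O(T^{2/3})$ for every $\beta$. Set $\tau_j=\delta_j$, and place the two bids of each probe in two successive rounds that visit the cell. The samples are still unbiased and lie in $[-1,1]$. Lemmas 2, 3 and 5 therefore hold with $\beta$ replaced by $1$ in the sample sizes and in $\Gamma$.

Every visit to a cell of level $j<J$ now advances a probe, so these cells receive at most $4N_j$ auctions. Thus
$$W=O\Big(\varepsilon T+\sum_j\delta_jN_j\Big)=O(\varepsilon T+L^5/\varepsilon^2).$$
Take $\varepsilon=T^{-1/3}$.

*Step 2: information in one round.* Steps 1–5 of Appendix C remain valid. Step 1 allowed two draws per round, and Steps 2–5 do not use how the competing bids in a round are coupled. We need only a new bound on $\bar K$, assuming $Q<\zeta T$.

Let the bids be $b\le b'$, and write $g=b'-b$, $a=G(b)$ and $a'=G(b')$. The outcome probabilities are as follows.

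| Outcome | Probability |
|---|---|
| Both win | $(1-\beta)a+\beta aa'$ |
| Both lose | $(1-\beta)(1-a')+\beta(1-a)(1-a')$ |
| Only $b$ wins | $\beta a(1-a')$ |
| Only $b'$ wins | $a'-a+\beta a(1-a')$ |

Activating $S$ changes these only if $S$ contains a bid, which holds for at most two slots. In that case, each of $a,a',1-a,1-a'$ changes by a factor $1+O(\zeta)$. So do the first three probabilities, which therefore contribute $O(\zeta^2)$ to the $\chi^2$-divergence.

The fourth probability changes by $O(\min\{g,\zeta\}+\beta\zeta)=O(\min\{g+\beta,\zeta\})$. It is also $\Omega(g+\beta)$. Indeed, $a'-a\ge g/2$, which suffices when $g\ge1/8$. When $g<1/8$, both bids lie in $[1/8,5/8]$, so $a(1-a')\ge3/64$.

Let $g_t$ be the distance between the bids in round $t$. The argument for (14) now gives
$$\bar K=O\Big(\mathbb E\sum_t\frac{\zeta^3}{g_t+\beta+\zeta}\Big). \tag{16}$$

*Step 3: parameters.* For $\mathcal F_{\rm eq}$, the case $\beta=0$ is covered by Theorem 3. For $\beta>0$, take a common value uniform on $[1/4,1/2]$. Then (16) gives $\bar K=O(T\zeta^3/\beta)$. Put $\zeta^*=(\beta/T)^{1/3}$.

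For $\mathcal F_{\rm ind}$, take $r=\zeta^{1/3}$. The first two cases in Step 6 of Appendix C cover $O(Tr+Q/r^2)=O(T\zeta^{1/3})$ rounds in expectation. In every other round, the values $v,v'$ satisfy $g_t\ge|v-v'|/3\ge r$. Moreover,
$$\mathbb E\big[|v-v'|^{-1}\mathbf 1\{|v-v'|\ge3r\}\big]=O(\log(1/\zeta)).$$
Hence
$$\bar K=O\Big(\frac{T\zeta^{10/3}}{\beta+\zeta}+T\zeta^3\log\frac1\zeta\Big).$$
Put $\zeta^*=\min\{(TL)^{-1/3},\ \max\{T^{-3/7},(\beta/T)^{3/10}\}\}$.

In both classes, choose $k$ from $\zeta^*$ as in Step 7 of Appendix C. A large constant $k_0$ makes $\bar K\le150^{-2}$. As before, (13) and Step 1 of Appendix C give an instance with $\mathcal L=\Omega(\max\{\sqrt T,\zeta^*T\})$. Since $\max\{\mathrm{Regret},\Delta\}\ge\mathcal L/2$, this matches the upper bounds up to logarithmic factors. □
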